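# Near-Optimal Root Finding for the Functional Inequality Constrained Minimax Optimization Problem with Subanalytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—A functional inequality constrained minimax problem on compact sets can be solved by locating the smallest zero of an auxiliary cost function. Each evaluation of this function is a global minimization, which we assume to be exact. Jiang, Teo and Yan gave a finite search for the zero, without a bound on the number of evaluations. We give a procedure that returns an enclosure of width $\eta$ and a feasible $\eta$-optimal point, for any index set that is the closure of its interior. For a fixed problem with continuous data, it uses at most $(1+o(1))\log_2(1/\eta)$ evaluations. If the data are also subanalytic, it uses $O(\sqrt{\ln(1/\eta)})$, whatever the dimension of the index set. For piecewise analytic data and a one-dimensional index set, it uses at most $\log_\lambda\ln(1/\eta)+O(1)$, with an explicit $\lambda>1$ depending on the problem. No convexity, constraint qualification or second-order condition is needed. Among deterministic procedures that see the problem only through these evaluations, the first bound is optimal up to a constant factor, the second up to a factor $O(\sqrt{\ln\ln(1/\eta)})$, and the third up to an additive constant.

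**Keywords**—Functional inequality constraints, Minimax, Semi-infinite programming, Level-set methods, Subanalytic functions, Optimal order of convergence.

## 1. INTRODUCTION

We study the problem

$$\min_{x\in X}\max_{y\in\Omega}f(x,y) \tag{1a}$$

$$\text{subject to:}\quad h_i(x,y)\le0,\qquad\forall\,y\in\Omega,\quad i=1,\dots,k. \tag{1b}$$

Write $F(x)=\max_{y\in\Omega}f(x,y)$, and let $\alpha^\star$ be the optimal value. The following assumption is always in force.

ASSUMPTION (A1). *The sets $X\subset R^n$ and $\Omega\subset R^d$ are nonempty and compact, $\Omega$ is the closure of its interior, and $f$ and the $h_i$ are continuous. A feasible point $x^0$ and numbers $\ell_0<\alpha^\star$ and $u_0\ge F(x^0)$ are given.*

Jiang, Teo and Yan [1] treat continuously differentiable data with $d=1$ and a strictly feasible point. (They minimize over $R^n$ and use compactness of the feasible set; a box containing that set can serve as $X$.) They integrate the violations of $f\le\alpha$ and $h_i\le0$ over $\Omega$ and minimize over $x$. The smallest zero of the resulting function of $\alpha$ is $\alpha^\star$. Their main result [1, Theorem 4] states that a secant and golden section search on a smoothed version of this function terminates, and that it encloses $\alpha^\star$ if a certain threshold is crossed. It bounds neither the number of minimizations nor the width of the enclosure. Example 1 below shows that the secant step can be only linearly convergent.

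The reduction of constrained optimization to root finding goes back at least to Morrison [2]. Tsoukalas and Rustem [3] search for the optimal value of a semi-infinite program by bisection. For convex problems, Aravkin et al. [4] prove $O(\ln(1/\eta))$ bounds for inexact secant and Newton searches to reach a residual $\eta$. Their superlinear rates require a nonzero slope at the root. Seidel and Küfer [5] obtain quadratic convergence for semi-infinite programs by adaptive discretization. They assume the Reduction Ansatz, a constraint qualification, strong stability, and a unique active index for each constraint. At a simple zero of a smooth function, Brent, Winograd and Wolfe [6] show that the best possible order is 2 with function values and 3 with values and first derivatives.

In this paper, nondegeneracy conditions are replaced by conditions on the kind of functions that define the problem. "Subanalytic" means globally subanalytic, which for compact sets is the usual notion. Semialgebraic data are included, as are analytic data on boxes.

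ASSUMPTION (A2). *The sets $X$ and $\Omega$ and the graphs of $f$ and the $h_i$ are subanalytic.*

ASSUMPTION (A3). *The set $X$ is subanalytic, $d=1$, and $\Omega$ is a finite union of intervals. The functions $f$ and $h_i$ are piecewise analytic: they are obtained by finitely many sums, products, maxima and minima from functions that are real analytic near $X\times\Omega$.*

Our bounds on the number of auxiliary minimizations needed for accuracy $\eta$ are as follows.

| Data | Sufficient (Theorem 2) | Necessary in the worst case (Theorem 3) |
|---|---|---|
| (A1) | $(1+o(1))\log_2\frac1\eta$ | $\log_5\frac1\eta-O(1)$, even for $C^\infty$ data |
| (A1), (A2) | $(30+o(1))\sqrt{\ln\frac1\eta}$ | $c\sqrt{\ln\frac1\eta\big/\ln\ln\frac1\eta}$, even for analytic data with $d=2$ |
| (A1), (A3) | $\log_\lambda\ln\frac1\eta+O(1)$ | $\log_\lambda\ln\frac1\eta-O(1)$ |

When only values are used, $\lambda=1+1/\sqrt q$, where $q$ is the ramification index of the zero. One procedure attains all three upper bounds, without knowing $q$ or which case holds. The upper bounds are asymptotic for a fixed problem and assume exact minimization. The lower bounds concern deterministic procedures whose only access to the problem is through the auxiliary minimizations. To our knowledge, the bounds in the last two rows are new.

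The main difficulty is in the second row. Integration produces logarithms, so the auxiliary function need not have an expansion in fractional powers. We show instead that, in logarithmic coordinates, it is very close to a function holomorphic in a sector.

Several tools come from earlier work. Lemma 3 is a variant of results of Kuhlmann and Kuhlmann [7] and Wilkie [8] (see also [9]); we prove the form we need. Extrapolation in a fractional power with a trial ramification index is the idea of the power series method of Morgan, Sommese and Wampler [10]. The quotient $c_S$ in (9) is that of Sidi's W-algorithm [11], and we select trial parameters by Gold's identification by enumeration [12]. The lower bounds use successive perturbations in the manner of [6], and the first one adapts an idea of Sikorski and Trojan [13].

## 2. AN EQUIVALENT PROBLEM AND ITS APPROXIMATION

Let $p(t)=\max\{t,0\}$ and define

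$$J(\alpha)=\min_{x\in X}\Phi(x,\alpha),\qquad \Phi(x,\alpha)=\int_\Omega\Big[p(f(x,y)-\alpha)^2+\sum_{i=1}^kp(h_i(x,y))^2\Big]dy. \tag{2}$$

The function $p^2$ is the quadratic piece of the smoothing function $g_\varepsilon$ of [1], since $p(t)^2=4\varepsilon g_\varepsilon(t-\varepsilon)$ for $t\le2\varepsilon$. Thus $\Phi$ is continuously differentiable when the data are, and no smoothing parameter has to tend to zero.

Fix $r\in\{1,2\}$. An *evaluation* at $\alpha$ returns $J(\alpha)$ and a minimizer $x_\alpha$. If $r=2$, it also returns the *slope* $\partial_\alpha\Phi(x_\alpha,\alpha)$. The slope equals $J'(\alpha)$ whenever this derivative exists, because $\Phi(x_\alpha,\cdot)-J$ has a minimum at $\alpha$.

LEMMA 1. *The function $J$ is continuous and nonincreasing, and $J(\alpha)=0$ if and only if $\alpha\ge\alpha^\star$. In that case, $x_\alpha$ is feasible and $F(x_\alpha)\le\alpha$.*

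PROOF. The function $\Phi$ is continuous and nonincreasing in $\alpha$, and $X$ is compact. By (A1), a continuous nonnegative function on $\Omega$ with zero integral vanishes. Hence $\Phi(x,\alpha)=0$ exactly when $x$ is feasible and $F(x)\le\alpha$. ∎

REMARK 1. The subanalytic sets are those definable in the structure $R_{\rm an}$. Adjoining the exponential function gives $R_{\rm an,exp}$. We use the following published results.

(a) Both structures are o-minimal, so cell decomposition and the monotonicity theorem hold. Every function definable in $R_{\rm an,exp}$ is piecewise a composition of subanalytic functions, $\exp$ and $\ln$ [14,15].

(b) A positive subanalytic function of small $t>0$ equals $t^\theta W(t^{1/q})$ near $0$. Here $\theta$ is rational, $q$ is a positive integer, and $W$ is analytic at $0$ with $W(0)>0$ [14].

(c) The volume of the fibres of a bounded subanalytic family is a polynomial in finitely many subanalytic functions of the parameters and their logarithms [16].

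(d) (Preparation theorem [17].) Let $\varphi(u,w)$ be subanalytic on $R^j\times R$. There is a finite subanalytic partition on each piece of which

$$\varphi=a(u)\,|w-\vartheta(u)|^{\gamma}\,U\big(b_1(u)|w-\vartheta(u)|^{\gamma_1},\dots,b_m(u)|w-\vartheta(u)|^{\gamma_m}\big).$$

Here $a,\vartheta,b_i$ are subanalytic and the exponents are rational. The arguments of $U$ are bounded, and $U$ is analytic and nonzero near the closure of their range.

Under (A3), no logarithms arise.

LEMMA 2. *Under (A3), for small $t>0$,*

$$J(\alpha^\star-t)=t^\theta W(t^{1/q}), \tag{3}$$

*with $\theta>0$ and with $\theta,q,W$ as in Remark 1(b). Moreover, with $w=J(\alpha^\star-t)^{1/\theta}$, there is a convergent expansion*

$$t=\sum_{j\ge0}c_jw^{1+j/q},\qquad c_0>0. \tag{4}$$

PROOF. Consider one interval $[y_0,y_1]$ of $\Omega$, and let $\alpha\in[\ell_0,u_0]$. The integrand in (2) is subanalytic. At every point it agrees with one of finitely many functions $\psi(x,y,\alpha)$ that are analytic near $X\times[y_0,y_1]\times[\ell_0,u_0]$. Each primitive $\Psi=\int_{y_0}^y\psi$ is analytic near the same compact set, so its restriction is subanalytic.

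Take a cell decomposition, with $y$ as the last variable, such that a single $\psi$ applies on each cell. Over each base cell, the integral is a finite sum of terms $\Psi(x,\xi_2(x,\alpha),\alpha)-\Psi(x,\xi_1(x,\alpha),\alpha)$ with subanalytic $\xi_1,\xi_2$. Hence $\Phi$ and $J$ are subanalytic for these $\alpha$. Lemma 1 and Remark 1(b) give (3).

With $\tau=t^{1/q}$, we have $w^{1/q}=\tau W(\tau)^{1/(q\theta)}$. Inverting this analytic function of $\tau$ gives (4). ∎

The least $q$ for which (3) holds is called the *index* of the problem.

We turn to (A2). Let $\Sigma_R=\{z\in\mathbb C:|z|>R,\ |\arg z|<\pi/4\}$. Let $\mathcal H$ be the field of germs at $s=+\infty$ of functions definable in $R_{\rm an,exp}$. It is stable under differentiation, and each of its elements has a limit in $[-\infty,\infty]$.

LEMMA 3. *Let $\chi\in\mathcal H$ satisfy $\chi=O(s)$. Then $\chi=\tilde\chi+O(e^{-s})$, where $\tilde\chi$ is holomorphic on some $\Sigma_R$, real on the real axis, and $O(|z|)$ on $\Sigma_R$.*

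PROOF. Call a subfield $\mathcal F\supset R$ of $\mathcal H$ *closed* if it is stable under substitution into subanalytic functions. A closed field contains $e^g$ for each of its bounded elements $g$, and $\ln g$ when $g$ has a finite positive limit. Write $\mathcal F\langle\mu\rangle$ for the smallest closed field containing $\mathcal F$ and $\mu$. Its elements are the germs $\varphi(g_1,\dots,g_j,\mu)$ with $\varphi$ subanalytic and $g_i\in\mathcal F$.

*(i) Adjoining one germ.* Call a positive $\mu\in\mathcal H$ *new* over a closed field $\mathcal F$ if $\mu/|a|$ tends to $0$ or $\infty$ for every nonzero $a\in\mathcal F$. Then every nonzero element of $\mathcal F\langle\mu\rangle$ has the form

$$a\mu^{\gamma}\,U(b_1\mu^{\gamma_1},\dots,b_m\mu^{\gamma_m}). \tag{5}$$

Here $a,b_i\in\mathcal F\setminus\{0\}$, the exponents are rational, the arguments tend to $0$, and $U$ is a convergent power series with $U(0)=1$.

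Indeed, by o-minimality, $(g_1,\dots,g_j,\mu)$ eventually stays in one piece of the partition in Remark 1(d). The factor $|\mu-\vartheta|$ equals $\mu(1-\vartheta/\mu)$ or $|\vartheta|(1-\mu/\vartheta)$, with the quotient tending to $0$. Make this quotient a further argument of $U$. A bounded argument $b\mu^\gamma$ with $\gamma\ne0$ tends to $0$, because $\mu$ is new. From an argument with $\gamma=0$ we subtract its limit. This gives (5).

*(ii) Good fields.* Call a germ *sectorial* if it extends holomorphically to some $\Sigma_R$ and, in case the germ tends to $0$, its extension tends to $0$ as $|z|\to\infty$. Call a closed field *good* if

- it contains $s$ and is stable under differentiation and under logarithms of positive elements, and
- each nonzero element $g$ is sectorial and satisfies $\ln|g|=O(s)$.

Put $l_0=s$, $l_{j+1}=\ln l_j$, $\mathcal F_{-1}=R$ and $\mathcal F_j=\mathcal F_{j-1}\langle l_j\rangle$. In the sector, $|l_j(z)|\sim l_j(|z|)$. Induction with (5) shows that $l_j$ is new over $\mathcal F_{j-1}$, that $\mathcal F_j$ is stable under differentiation, and that each nonzero element of $\mathcal F_j$ is holomorphic on some $\Sigma_R$ and asymptotic there to a monomial $c\,l_0^{\gamma_0}\cdots l_j^{\gamma_j}$. Hence $\bigcup_j\mathcal F_j$ is good. By Zorn's lemma, there is a maximal good field $\mathcal F$.

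*(iii) If $g\in\mathcal F$ and $g=O(s)$, then $e^g\in\mathcal F$.* First let $w\in\mathcal F$ satisfy $w\to+\infty$ and $w=O(s)$. By l'Hôpital's rule, $sw'/w\in\mathcal F$ has a limit $\kappa\in[0,1]$, and it has the same limit in the sector. Integration along circular arcs gives

$$w(z)=w(|z|)\,e^{i\kappa\arg z}(1+o(1)).$$

Hence $\operatorname{Re}w(z)\to+\infty$.

If $g-\ln a$ is bounded for some positive $a\in\mathcal F$, the claim follows from closedness. Otherwise $\mu=e^g$ is new. Each nonzero $b\mu^\gamma$ equals $\pm e^{-w}$ with $w\in\mathcal F$ and $w=O(s)$, so it is sectorial by the previous paragraph. Formula (5), together with $\ln\mu=g$ and $\mu'=g'\mu$, now shows that $\mathcal F\langle\mu\rangle$ is good. By maximality, $\mu\in\mathcal F$.

*(iv) The remaining germs.* Let $\mathcal O$ consist of the germs in $\mathcal H$ that are $O(e^{Ns})$ for some $N$. Let $\mathcal N$ consist of those that are $O(e^{-Ns})$ for every $N$. By Zorn's lemma, there is a maximal closed field $\mathcal E\supset\mathcal F$ that is stable under logarithms and satisfies $\mathcal E\cap\mathcal O\subset\mathcal F+\mathcal N$. We show that $\mu=e^g\in\mathcal E$ for every $g\in\mathcal E$.

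Suppose that $g-\ln a=O(s)$ for some positive $a\in\mathcal E$. Then $g-\ln a=w+\zeta$ with $w\in\mathcal F$, $w=O(s)$ and $\zeta\in\mathcal N\cap\mathcal E$. By (iii), $\mu=ae^we^\zeta\in\mathcal E$.

Otherwise, $s^{-1}\ln|b\mu^\gamma|\to\pm\infty$ for all nonzero $b\in\mathcal E$ and rational $\gamma\ne0$. Thus $\mu$ is new over $\mathcal E$, and such a germ $b\mu^\gamma$ lies in $\mathcal N$ as soon as it lies in $\mathcal O$. Consider an element (5) of $\mathcal E\langle\mu\rangle\cap\mathcal O$. If $\gamma\ne0$, it lies in $\mathcal N$. If $\gamma=0$, replace the arguments with $\gamma_i\neq0$ by zero. This changes the element by a member of $\mathcal N$ and leaves a member of $\mathcal E\cap\mathcal O$. By (5), $\mathcal E\langle\mu\rangle$ is also stable under logarithms. Maximality gives $\mu\in\mathcal E$.

By Remark 1(a), $\mathcal E=\mathcal H$. Hence $\chi\in\tilde\chi+\mathcal N$ for some $\tilde\chi\in\mathcal F$. The germ $\tilde\chi/s$ has a finite limit, which is also its limit in the sector. ∎

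THEOREM 1. *Under (A2), the relations*

$$s=-\ln J(\alpha^\star-t),\qquad\chi(s)=\ln t$$

*define a function $\chi$ for large $s$. It satisfies $\chi'(s)\to-1/\theta$ for some $\theta\in[2,\infty)$, and the conclusion of Lemma 3 holds for it.*

PROOF. The value $\Phi(x,\alpha)$ is the volume under a subanalytic graph. By Remark 1(c), $\Phi$ and $J$ are definable in $R_{\rm an,exp}$ for $\alpha\in[\ell_0,u_0]$. By Lemma 1 and the monotonicity theorem, $J$ is strictly decreasing just to the left of $\alpha^\star$. Hence $\chi\in\mathcal H$.

Evaluating $\Phi$ at a solution of (1) gives $J(\alpha^\star-t)\le|\Omega|t^2$. For a lower bound, let $\varrho(t)$ be the supremum of the $\varrho\in(0,1]$ with the following property: for every $x\in X$, the integrand of $\Phi(x,\alpha^\star-t)$ is at least $\varrho$ on some ball of radius $\varrho$ contained in $\Omega$.

For $t>0$ and each $x$, the integrand is positive on some closed ball in $\Omega$, and it stays so for nearby $x$. Compactness of $X$ gives $\varrho(t)>0$. The function $\varrho(t)$ is subanalytic, and $J(\alpha^\star-t)\ge c\,\varrho(t)^{d+1}$ with $c>0$. By Remark 1(b), $J(\alpha^\star-t)\ge t^N$ for some $N$ and all small $t$.

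Thus $\lim\chi(s)/s\in[-1/2,-1/N]$. The limit of $\chi'$ exists and has the same value, and Lemma 3 applies. ∎

Two elementary tools are used for both the upper and the lower bounds.

REMARK 2. For a list $S=(z_1,\dots,z_m)$ of points of $(0,1)$, possibly repeated, let $[S]g$ be the divided difference of $g$. Let $H_j$ be the complete homogeneous symmetric polynomial of degree $j$, with $H_j=0$ for $j<0$. The standard formulas for integers $j\ge0$ and $q\ge1$ are

$$[S]s^j=H_{j-m+1}(S),\qquad\big|[S]s^{-q}\big|=\frac{H_{q-1}(1/z_1,\dots,1/z_m)}{z_1\cdots z_m}. \tag{6}$$

In particular, a power series $\beta$ with coefficients in $[-1,1]$ satisfies $|[S]\beta|\le\prod_j(1-z_j)^{-1}$.

Let $\lambda_{q,r}>1$ solve $q(\lambda-1)^2=(r-1)(\lambda-1)+r$. Explicitly,

$$\lambda_{q,1}=1+\frac1{\sqrt q},\qquad\lambda_{q,2}=1+\frac{1+\sqrt{1+8q}}{2q}. \tag{7}$$

Both numbers decrease as $q$ increases.

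LEMMA 4. *Let $\lambda=\lambda_{q,r}$, let $\rho_\nu\to+\infty$, and put*

$$E_\nu=q\rho_{\nu+1}-(q-1)\rho_\nu-r\sum_{i=1}^\nu\rho_i.$$

(a) *If $E_\nu\ge-C\nu$ for large $\nu$, then $\rho_\nu\ge c\lambda^\nu$ for some $c>0$ and all large $\nu$.*

(b) *If $E_\nu\le C\nu$ for large $\nu$, then $\rho_\nu=O(\lambda^\nu)$.*

PROOF. Adding a constant $b$ to every $\rho_i$ changes $E_\nu$ by $(1-r\nu)b$, so we may assume $C=0$. Put $\xi_\nu=(\rho_\nu,\sum_{i\le\nu}\rho_i)^\top$, which is positive for large $\nu$. The hypotheses give $\xi_{\nu+1}\ge G\xi_\nu$ and $\xi_{\nu+1}\le G\xi_\nu$, respectively, where

$$G=\frac1q\begin{pmatrix}q-1&r\\q-1&q+r\end{pmatrix}.$$

This nonnegative matrix has the positive eigenvector $(\lambda-1,\lambda)^\top$ with eigenvalue $\lambda$. Comparison with multiples of this vector proves both claims. ∎

## 3. A COMPUTATIONAL PROCEDURE

The procedure keeps a triple $(\ell,u,\bar x)$. After an evaluation with $J(\alpha)>0$, it replaces $\ell$ by $\max\{\ell,\alpha\}$. After an evaluation with $J(\alpha)=0$ and $\alpha<u$, it replaces $(u,\bar x)$ by $(\alpha,x_\alpha)$.

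Step 1 tests trial forms of (4), which we now describe. Its evaluations with positive value are called *samples*. They are $\alpha_1<\alpha_2<\cdots$, with values $v_i$ and, if $r=2$, slopes $v_i'$.

A *model* is a triple $M=(K,\sigma,Q)$, where $K$ and $Q$ are positive integers and $\sigma$ is a positive rational. List the models in order of the sum of $K$, $Q$, and the numerator and denominator of $\sigma$, breaking ties in any fixed way.

A sample is *admissible* for $M$ if $Kv_i^\sigma<1$. Its *node* is then $s_i=(Kv_i^\sigma)^{1/Q}$. List the nodes in order, each $r$ times. Regard $\alpha$ as a function of $s$ with value $\alpha_i$ at $s_i$ and, if $r=2$, with derivative $Qv_i/(\sigma s_iv_i')$ there.

Call $M$ *degenerate* if two admissible samples have equal values, or if $r=2$ and an admissible sample has slope zero. In that case put $I(M)=\emptyset$. Otherwise, let $I(M)$ be the set of $a\in(\ell,u]$ such that

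$$a>\alpha_i+v_i^\sigma/K \tag{8}$$

for every admissible sample, and

$$-R_S<a-c_S\le R_S,\qquad c_S=\frac{[S](\alpha s^{-Q})}{[S]s^{-Q}},\quad R_S=\frac{\prod_{z\in S}(1-z)^{-2}}{|[S]s^{-Q}|}, \tag{9}$$

for every nonempty block $S$ of consecutive entries in the list of nodes.

The set $I(M)$ is empty or is an interval open on the left and closed on the right. It can only shrink as evaluations are added. A model with sufficiently large $K$ has no admissible sample, so some $I(M)$ is always nonempty.

**Computational Procedure**

STEP 0. Put $D=u_0-\ell_0$, choose $\eta\in(0,D)$, and let $N_0=\lceil\log_2(D/\eta)\rceil$. Begin each of the following steps afresh from $(\ell_0,u_0,x^0)$. Stop the whole procedure as soon as $u-\ell\le\eta$.

STEP 1. Repeat the following for at most $\lceil N_0^{1/3}\rceil$ evaluations. Take the first model $M$ with $I(M)\ne\emptyset$.

(a) If $M$ has no admissible sample, evaluate at $(\ell+u)/2$.

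(b) Otherwise, if $\sup I(M)\le\ell+\eta$, evaluate at $\ell+\eta$.

(c) Otherwise, evaluate at $\inf I(M)$.

STEP 2. Put $\delta_\nu=De^{-\nu^2/100}$. Perform the following rounds for $\nu=0,1,2,\dots$, using at most $\lceil N_0^{2/3}\rceil$ evaluations in all.

(a) Evaluate at $\alpha_\nu=\ell-\delta_\nu$, and put $s_\nu=-\ln J(\alpha_\nu)$.

(b) Let $m=\lfloor\nu/100\rfloor$. If $m\ge1$ and $s_{\nu-m-1},\dots,s_{\nu-2}$ are distinct, let $P$ be the polynomial of degree less than $m$ with $P(s_j)=\ln(u-\alpha_j)$ at these points. Put $\hat\alpha=\alpha_\nu+e^{P(s_\nu)}$ and evaluate at the two points $\hat\alpha\pm\delta_{\nu+1}/2$.

(c) Bisect until $u-\ell\le\delta_{\nu+1}$.

STEP 3. Bisect until the stopping test holds.

END of Procedure.

THEOREM 2. *Under (A1), the Computational Procedure stops with a feasible point $\bar x$ such that*

$$\ell<\alpha^\star\le F(\bar x)\le u\le\ell+\eta.$$

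*The number $N(\eta)$ of evaluations satisfies the following bounds, where the asymptotic terms refer to a fixed problem as $\eta\to0$.*

(a) *In all cases, $N(\eta)\le N_0+\lceil N_0^{2/3}\rceil+\lceil N_0^{1/3}\rceil$.*

(b) *Under (A2), $N(\eta)\le(30+o(1))\sqrt{\ln(1/\eta)}$.*

(c) *Under (A3), $N(\eta)\le\log_\lambda\ln(1/\eta)+O(1)$, where $\lambda=\lambda_{q,r}$ and $q$ is the index of the problem.*

PROOF. By Lemma 1, every update preserves the feasibility of $\bar x$ and the inequalities $\ell<\alpha^\star\le F(\bar x)\le u$. Step 3 needs at most $N_0$ evaluations. This proves the first assertion and (a).

*Proof of (b).* Consider Step 2 without its budget or stopping test. It then does not depend on $\eta$. We show that Step 2(c) needs no evaluation when $\nu$ is large.

Round $j$ begins with $u-\ell\le\delta_j$, so $t_j=\alpha^\star-\alpha_j$ lies in $(\delta_j,2\delta_j]$. Thus $\chi(s_j)=\ln t_j=-j^2/100+O(1)$. With $c=\theta/100$, Theorem 1 gives

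$$s_j\sim cj^2,\qquad s_{j+1}-s_j\sim2cj.$$

For large $\nu$, the points $s_{\nu-m-1},\dots,s_\nu$ therefore lie in $[0.9c\nu^2,1.1c\nu^2]$, and their consecutive gaps lie between $\frac32c\nu$ and $\frac94c\nu$.

Let $\tilde P$ interpolate $\tilde\chi$ at the $m$ points used for $P$. Discs of radius $c\nu^2/2$ centred in $[0.9c\nu^2,1.1c\nu^2]$ lie in $\Sigma_R$, and $\tilde\chi=O(\nu^2)$ on them. The interpolation remainder and Cauchy's estimate give

$$|\tilde P(s_\nu)-\tilde\chi(s_\nu)|\le O(\nu^2)\,\frac{(m+1)!\,(\frac94c\nu)^m}{(c\nu^2/2)^m}\le O(\nu^3)\,(0.045)^m=O(e^{-0.03\nu}). \tag{10}$$

Since $0\le u-\alpha^\star\le\delta_\nu$, the data of $P$ and $\tilde P$ differ by at most

$$\delta_\nu/\delta_{\nu-2}+O(e^{-0.9c\nu^2})=O(e^{-0.04\nu}). \tag{11}$$

The absolute values of the Lagrange basis polynomials at $s_\nu$ have sum at most

$$\Big(\frac32\Big)^{m-1}\sum_{i=2}^{m+1}\frac{(m+1)!}{(i-2)!\,(m+1-i)!}=m(m+1)3^{m-1}=O(e^{0.011\nu}). \tag{12}$$

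By (10)–(12) and Lemma 3, $|P(s_\nu)-\ln t_\nu|=O(e^{-0.029\nu})$. As $\delta_{\nu+1}/\delta_\nu=e^{-0.02\nu-0.01}$, it follows that

$$|\hat\alpha-\alpha^\star|=O(\delta_\nu e^{-0.029\nu})=o(\delta_{\nu+1}).$$

For large $\nu$, the two points of Step 2(b) therefore enclose $\alpha^\star$, and the round costs three evaluations. Hence Step 2 reaches width $\eta$ within $30\sqrt{\ln(D/\eta)}+O(1)$ evaluations, which is within its budget for small $\eta$. Step 1 adds at most $\lceil N_0^{1/3}\rceil$. This proves (b).

*Proof of (c).* Consider first the infinite run of Step 1 with $\eta=0$ and no budget, in which Step 1(b) never occurs. Put $t_i=\alpha^\star-\alpha_i$. Say that a model *fits* this run if

- it is never degenerate;
- (8) holds with $a=\alpha^\star$ for all admissible samples; and
- there is a power series $\beta$ with coefficients in $[-1,1]$ such that $\alpha=\alpha^\star-s^Q\beta(s)$ at all nodes, including the derivatives if $r=2$.

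For a fitting model, Remark 2 gives $|\alpha^\star-c_S|=|[S]\beta|/|[S]s^{-Q}|<R_S$. Hence $\alpha^\star\in I(M)$ throughout the run.

The model $(K,1/\theta,q)$ fits when $K$ is large. Indeed, its admissible samples then lie so close to $\alpha^\star$ that (4) holds, $J'<0$ and $t>w/K$. Also, $|c_j|\le K^{1+j/q}$ for all $j$.

There is thus a first model $M=(K,\sigma,Q)$ whose interval never becomes empty. It is used at every step from some point on. We show that it fits, and then that $Q\le q$.

Repeated bisection would make $\ell\to\alpha^\star$, so $M$ eventually has an admissible sample. From then on, evaluations are at $\inf I(M)$. A zero value there would make $I(M)$ empty, so all these values are positive. By (8), $\alpha_{i+1}\ge\alpha_i+v_i^\sigma/K$ for large $i$. Therefore $v_i\to0$ and $\alpha_i\uparrow\alpha^\star$. The intervals $I(M)$ are nested and closed on the right, and their left endpoints eventually increase strictly to $\alpha^\star$. So they all contain $\alpha^\star$.

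By (9), the data $\hat\beta=(\alpha^\star-\alpha)s^{-Q}$ now satisfy

$$|[S]\hat\beta|\le\prod_{z\in S}(1-z)^{-2} \tag{13}$$

for every block $S$. Let $z_1\ge z_2\ge\cdots$ be the list of nodes, which tends to $0$. By (13), the Newton series

$$\beta(s)=\sum_{m\ge1}\big([z_1,\dots,z_m]\hat\beta\big)\prod_{j<m}(s-z_j)$$

has coefficients bounded by $e^{o(m)}$. It therefore converges locally uniformly for $|s|<1$, and it interpolates all the data. Its $j$th Taylor coefficient is $\lim_{i\to\infty}[z_i,\dots,z_{i+j}]\beta$, which lies in $[-1,1]$ by (13). Thus $M$ fits.

In particular, $v_i^\sigma/K<t_i\le Kv_i^\sigma/(1-s_i)$, and (3) forces $\sigma=1/\theta$. With $s=(Kw)^{1/Q}$, the series $s^Q\beta(s)$ agrees with (4) along a sequence $w\to0$. The two series are therefore identical, so only the exponents $1+j/q$ occur in them. It follows that $(K,\sigma,q)$, which has the same admissible samples, also fits. By the ordering of the models, $Q\le q$.

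Renumber the admissible samples from 1, and let $S$ consist of all nodes of the first $\nu$ of them. For large $\nu$, we have $t_{\nu+1}\le2R_S$. By (6) and (8), there is a constant $C$ such that

$$s_{\nu+1}^Q\le K^2t_{\nu+1}\le C^\nu s_\nu^{Q-1}\prod_{i\le\nu}s_i^r.$$

Apply Lemma 4(a) to $\rho_\nu=-\ln s_\nu$, with $Q$ in place of $q$. Since $\lambda_{Q,r}\ge\lambda$, we get $s_\nu\le\exp(-c\lambda^\nu)$ for some $c>0$ and all large $\nu$.

Finally, let $\eta>0$. The run agrees with the infinite run until it stops or Step 1(b) occurs. For small $\eta$, neither happens before $M$ is permanently in use. Since $\alpha^\star\in I(M)$, Step 1(b) then returns zero and ends the procedure. The block $S=(s_\nu)$ shows that $\sup I(M)-\ell\le s_\nu^Q(1-s_\nu)^{-2}$. So the procedure ends within $\log_\lambda\ln(1/\eta)+O(1)$ evaluations, which is within the budget of Step 1 for small $\eta$. ∎

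By compactness, the distance from $\bar x$ to the solution set of (1) tends to zero with $\eta$, whether or not the solution is unique.

## 4. LOWER BOUNDS

A *search rule* is a deterministic rule that chooses real points $\alpha_1,\alpha_2,\dots$, each from the results of the earlier evaluations. It may know the family from which the problem is drawn, but it has no other access to $f$ and the $h_i$. Each family below admits $\ell_0=-1$, $u_0=1$ and a common strictly feasible point $x^0$.

For a real power series, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. We treat two cases together:

$$\begin{array}{llll}
\text{Case I:}&\omega(s)=s^q,&\beta_0=1+s,&V(s)=s^{2q+1};\\[2pt]
\text{Case II:}&\omega(s)=e^{-1/s},&\beta_0=1+s^2,&V(s)=e^{-3/s}(1+3s)/(3s).
\end{array}$$

LEMMA 5. *In each case, there are constants $\epsilon,s_1,t_1\in(0,1/2]$ and a family of problems with analytic data, indexed by the pairs $(a,\beta)$ with $|a|\le\epsilon$ and $\|\beta-\beta_0\|\le\epsilon$, with the following properties. Here $T=\omega\beta$, and evaluations return the least minimizer.*

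(a) *The optimal value is $a$, and $X\subset R$ and $\Omega$ do not depend on $(a,\beta)$. In Case I, (A3) holds and the index is $q$. In Case II, (A2) holds and $d=2$.*

(b) *On $(0,s_1]$, we have $T'>0$ and $0<\beta\le2$. Each $\alpha\in[-t_1,a)$ equals $a-T(s)$ for a unique $s\in(0,s_1]$. The result of an evaluation there is determined by $\alpha$, $s$ and, if $r=2$, $T'(s)$.*

(c) *For $\alpha\ge a$, the value, slope and minimizer are $0$. For $\alpha<-t_1$, they are determined by $\alpha$ alone.*

PROOF. We first take $X=[0,s_0]$, $k=1$ and $h_1=-1$. The strict inequalities below hold on $[0,s_0]$ for $\beta=\beta_0$ when $s_0\le1/2$ is small. They persist uniformly for small $\epsilon$, because $\|\cdot\|$ controls every derivative on $[0,1/2]$. In particular, we may assume $1/2<\beta<2$.

*Case I.* We have $T'=s^{q-1}(q\beta+s\beta')$ with $q\beta+s\beta'>0$. The function $Y=(V'/T')'/(2T')$ is analytic, with $Y(0)=0$ and $Y'>0$. Fix $y_0>0$ such that $y_0\le Y(s_0)$ for all $\beta$, and put

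$$\Omega=[0,y_0],\qquad f(x,y)=a-T(Y^{-1}(y)).$$

For small $t=T(s)$, the second derivative of $\Phi(x,a-t)$ with respect to $t$ is $2Y(s)$. The same holds for $V(s)$ as a function of $t$. Both functions vanish at $t=0$ together with their first derivatives, so

$$J(a-T(s))=V(s). \tag{14}$$

Since $\beta'(0)\ne0$, the function $W$ in (3) has $W'(0)\ne0$, and the index is $q$.

*Case II.* Put $L=-\ln T=1/s-\ln\beta$ and $\gamma=(1+3s)\beta^{-3}$. Define

$$A=\frac{(\gamma/s)'}{L'}=\frac{\gamma-s\gamma'}{1+s^2\beta'/\beta},\qquad B=\frac\gamma s-AL,\qquad b=B+A\Big(\ln A-\frac{11}6\Big).$$

For every $\beta$, we have $A(0)=\gamma(0)$ and $A'(0)=0$. Hence $B$ is analytic at $0$, and $B'=-A'L$. For $\beta=\beta_0$, we have $A=1+3s^2+O(s^3)$ and $b(0)=7/6$. We may therefore assume that $A$, $A'/s$, $b$ and $-s^2L'$ are positive on $[0,s_0]$.

Let $\Omega$ consist of the two squares $[0,1]^2$ and $[2,3]\times[0,1]$. Define $f$ on them, respectively, by

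$$f=a-\frac{y_1y_2}{A(x)},\qquad f=a-\frac{y_1-2}{b(x)}.$$

On the unit square, $w=y_1y_2$ has density $\ln(1/w)$, and $\int_0^1(1-w)^2\ln(1/w)\,dw=11/18$. For small $t>0$, this gives

$$\Phi(x,a-t)=\frac{t^3}3\Big[A\Big(\ln\frac1{tA}+\frac{11}6\Big)+b\Big]=\frac{t^3}3\Big[A(x)\ln\frac1t+B(x)\Big].$$

For $t=T(s)$, the derivative of the last bracket with respect to $x>0$ is $A'(x)(L(s)-L(x))$. This has the sign of $x-s$. The unique minimizer is therefore $x=s$, and the minimum is $T^3\gamma/(3s)=V(s)$. Again (14) holds.

*Both cases.* Equation (14) holds on a common interval $(0,s_1]$, and the slope there is $-V'(s)/T'(s)$. Choose $t_1>0$ with $2t_1\le T(s_1)$ for all $\beta$, and reduce $\epsilon$ so that $\epsilon\le t_1/2$. This gives everything except the last assertion of (c).

For $\alpha<-t_1$, all the functions $J$ are at least some common $v_0>0$. Choose $C_0$ with $f\ge1-C_0$ throughout the family, and $\delta\in(0,1)$ with $|\Omega|\delta^2<v_0$. Adjoin to $X$ the interval $[2,3]$, and put $f=-C_0$ and $h_1=\delta$ there. The new points are infeasible, and their auxiliary cost is

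$$|\Omega|\big(p(-C_0-\alpha)^2+\delta^2\big).$$

For $-C_0\le\alpha<-t_1$, this is less than $v_0$. For $\alpha<-C_0$, it is less than $|\Omega|(1-C_0-\alpha)^2$. So it is below the previous minimum for every $\alpha<-t_1$, which proves (c). The new cost is positive and depends only on $\alpha$, so (a) and (b) remain true. ∎

THEOREM 3. *Let $r\in\{1,2\}$. For every search rule, there are problems of the following kinds, with a choice of returned minimizers, for which the stated inequality holds for all $\nu\ge1$. The constants $C$ do not depend on the rule.*

(a) *A problem with $C^\infty$ data and $d=1$ such that $|\alpha_\nu-\alpha^\star|\ge5^{-\nu}/2$.*

(b) *A problem satisfying (A2), with analytic data and $d=2$, such that $|\alpha_\nu-\alpha^\star|\ge\exp(-C\nu^2\ln(\nu+1))$.*

(c) *For each $q\ge1$, a problem of index $q$ satisfying (A3) such that $|\alpha_\nu-\alpha^\star|\ge\exp(-C\lambda_{q,r}^\nu)$, where $C=C(q)$.*

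PROOF. *Parts (b) and (c).* Use Cases II and I of Lemma 5, respectively. We shall choose numbers $\Delta_\nu$, independent of the rule, with $\Delta_1=\epsilon/2$ and $0<\Delta_{\nu+1}\le\Delta_\nu/3$. Start from $(a_0,\beta_0)$ with $a_0=0$.

When the rule proposes $\alpha_\nu$, choose $a_\nu=a_{\nu-1}\pm\Delta_\nu$ so that $|a_\nu-\alpha_\nu|\ge\Delta_\nu$. All later changes total at most $\Delta_\nu/2$. Hence $\alpha_\nu$ stays on the same side of all later $a_j$, at distance at least $\Delta_\nu/2$.

For each earlier point $\alpha_i\in[-t_1,a_{\nu-1})$, let $z_i$ be its parameter $s$ in Lemma 5(b). Then

$$\omega(z_i)\ge\Delta_i/4. \tag{15}$$

Let $P_\nu$ be the Hermite interpolant of $1/\omega$ at these $z_i$, each taken $r$ times. If there are none, let $P_\nu=0$. Put

$$\beta_\nu=\beta_{\nu-1}+(a_\nu-a_{\nu-1})P_\nu.$$

The function $a-\omega\beta$ changes by a multiple of $1-\omega P_\nu$, which vanishes to order $r$ at each $z_i$. Suppose that

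$$\Delta_\nu\|P_\nu\|\le2^{-\nu}\epsilon. \tag{16}$$

Then $(a_\nu,\beta_\nu)$ is in the family, and by Lemma 5 it reproduces all earlier results. We answer the new evaluation according to this pair. The pairs converge to a member of the family that reproduces every result and satisfies $|\alpha_\nu-\alpha^\star|\ge\Delta_\nu/2$.

It remains to choose $\Delta_\nu=e^{-\rho_\nu}$ so that (16) holds for $\nu\ge2$. There are fewer than $2\nu$ nodes, the norm is submultiplicative, and $\|s-z_i\|\le2$. By Newton's formula, $\|P_\nu\|$ is at most $4^\nu$ times the largest absolute divided difference of $1/\omega$ on these nodes.

In Case I, (6) and (15) give, for some $C_1=C_1(q)$,

$$\|P_\nu\|\le C_1^\nu\,\Delta_{\nu-1}^{-(q-1)/q}\prod_{i<\nu}\Delta_i^{-r/q}.$$

For a sufficiently large $C_2$, we can therefore take

$$q\rho_\nu=(q-1)\rho_{\nu-1}+r\sum_{i<\nu}\rho_i+C_2\nu.$$

This ensures (16) and $\Delta_\nu\le\Delta_{\nu-1}/3$. Lemma 4(b) gives $\rho_\nu=O(\lambda_{q,r}^\nu)$, which proves (c).

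In Case II, let $1/z=\ln(4/\Delta_{\nu-1})$. Then $z<1$, and all nodes are at least $z$ by (15). On a disc of radius $z^2/2$ centred in $[z,1]$, we have $|e^{1/s}|\le e^{1+1/z}=4e/\Delta_{\nu-1}$. By the mean value theorem and Cauchy's estimate, a divided difference on $j$ nodes is at most $(4e/\Delta_{\nu-1})(2/z^2)^{j-1}$ in absolute value. Hence

$$\|P_\nu\|\le\Delta_{\nu-1}^{-1}(C_1\rho_{\nu-1})^{4\nu}.$$

For a sufficiently large $C_2$, both requirements on $\Delta_\nu$ are met by

$$\rho_\nu=\rho_{\nu-1}+4\nu\ln(C_2\rho_{\nu-1}).$$

Choose $C_3$ so large that $\rho_1\le C_3\ln2$ and $4\ln(C_2C_3\nu^3)\le C_3\ln(\nu+1)$ for all $\nu$. Induction gives $\rho_\nu\le C_3\nu^2\ln(\nu+1)$, which proves (b).

*Part (a).* Take $X=\Omega=[0,1]$, $f=x$ and one constraint $h(x)\le0$. Then $\Phi=p(x-\alpha)^2+p(h(x))^2$. Put $e_\nu=5^{-\nu}/2$ and $c_\nu=e^{-(\nu+1)^2}<e_\nu$. Fix a nonincreasing $C^\infty$ function $\phi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

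Start from $[a_0,b_0]=[0,1]$. Given $\alpha_\nu$, let $[a_\nu,b_\nu]$ be the second or fourth fifth of $[a_{\nu-1},b_{\nu-1}]$, chosen at distance at least $e_\nu$ from $\alpha_\nu$. Define

$$h(x)=c_\nu+(c_{\nu-1}-c_\nu)\,\phi\big((x-a_{\nu-1})/e_\nu\big)\qquad\text{on }[a_{\nu-1},a_\nu].$$

With $a=\lim a_\nu$, put $h(a)=0$ and $h(x)=-e^{-1/(x-a)}$ for $x>a$. Since $c_{\nu-1}e_\nu^{-j}\to0$ for every $j$, the function $h$ is $C^\infty$. Also, $\alpha^\star=a\in[a_\nu,b_\nu]$.

We check that each evaluation can be answered when it is requested. If $\alpha_\nu>b_\nu$, return value and slope $0$ and the minimizer $\min\{\alpha_\nu,1\}$. If $\alpha_\nu\le a_\nu-e_\nu$, then $h(a_\nu-e_\nu)=c_\nu<e_\nu$ shows that every $x\ge a_\nu$ costs strictly more than $a_\nu-e_\nu$. The result then depends only on the part of $h$ already defined. ∎

REMARK 3. A deterministic procedure that estimates $\alpha^\star$ within $\eta$ after $N$ evaluations gives a search rule whose $(N+1)$st point is that estimate. Theorem 3 therefore yields the worst-case bounds in the table of Section 1, even if the procedure depends on $\eta$.

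The leading terms cannot be improved for all fixed problems either. Let $\Lambda(\eta)$ be the leading term of one of these lower bounds. Run the procedure successively with tolerances $\eta_j\to0$ such that $\sum_{i<j}\Lambda(\eta_i)=o(\Lambda(\eta_j))$. Theorem 3, applied to the combined rule, gives a single problem with $\limsup_{\eta\to0}N(\eta)/\Lambda(\eta)\ge1$.

## 5. ILLUSTRATIVE EXAMPLES

The auxiliary function can be found in closed form in the following examples.

EXAMPLE 1. Let $X=\Omega=[-1,1]$ and $f=x^2-y^2$, with no constraints. Then $J(-t)=\frac{16}{15}t^{5/2}$ for small $t>0$, so $q=1$. Step 1 has order at least 2 with values, and at least 3 with slopes.

The smoothed function of [1] equals $4t^{5/2}/(15\varepsilon)$ for small $t=\varepsilon-\alpha>0$. Its zero is thus not quadratic, although [1, Lemma 1(e)] asserts that it is. Step 4(b) of [1] is here the secant method for $t^{5/4}$. By convexity, it gives $t_{\nu+1}\ge t_\nu/5$ and is no better than linear.

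EXAMPLE 2. An index greater than 1 can occur in a regular linear problem. Let $X=[-1,1]$, $\Omega=[0,1]$, $f=-x-y$ and $h_1=x-(y-\frac12)^2$. Then $\alpha^\star=0$, and near the solution

$$\Phi(x,-t)=\tfrac13p(t-x)^3+\tfrac{16}{15}p(x)^{5/2}.$$

With $\kappa=(3/8)^{2/3}$, the minimizer is given by $x=\kappa z^4$ and $t=z^3+\kappa z^4$. Hence

$$J(-t)=\tfrac13z^9+\tfrac25\kappa z^{10}=t^3\big(\tfrac13-\tfrac35\kappa t^{1/3}+\cdots\big).$$

The index is 3, and the orders in (7) are $1+1/\sqrt3$ and $2$.

EXAMPLE 3. Let $X=[-1,1]$, $\Omega=[0,1]^2$ and $f=x^2-y_1y_2$, with no constraints. For $0<t\le1$,

$$J(-t)=\frac{t^3}3\Big(\ln\frac1t+\frac{11}6\Big).$$

Thus (3) can fail for polynomial data when $d=2$. Theorem 2(b) still applies.

## 6. CONCLUSION

The finite termination result of [1] has been replaced by an enclosure of prescribed width, a feasible point, and nearly matching upper and lower bounds on the number of auxiliary minimizations. Convergence is superlinear for every subanalytic problem satisfying (A1), however degenerate its solutions. The dimension of the index set matters: a doubly logarithmic count is attainable for analytic data when $d=1$, but no search rule attains it for all analytic data when $d=2$.

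The results count exact global minimizations. They do not bound the cost of one minimization, and the constants have not been tuned for practical use. The treatment of inexact evaluations and the remaining factor $\sqrt{\ln\ln(1/\eta)}$ in the subanalytic case are left open.
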